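\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vac}{\mathsf{o}}
\title{\bf Well-conditioned linear-quadratic Stackelberg stochastic differential games are tractable with two information sets and BQP-complete with three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study open-loop linear-quadratic (LQ) Stackelberg stochastic differential games with state- and control-dependent diffusion, in which each player observes some linear combinations of the driving Brownian motions. The coefficients are rational, piecewise constant and listed explicitly. All dimensions are part of the input, and the game is assumed to be well conditioned. If there are at most two distinct information sets, however they are correlated, then the Stackelberg-Nash equilibrium and its costs can be approximated within $\varepsilon$ in time polynomial in the input length, the condition bound and $1/\varepsilon$. The approximation is a linear state-estimate feedback of polynomial dimension, and no Riccati equation has to be solvable. With three information sets the situation changes, already for two equally informed leaders and two followers. There are games in which every accurate linear state-estimate feedback has exponential dimension. Moreover, estimating the equilibrium cost is BQP-complete: a quantum computer can do it in polynomial time, and every polynomial-time quantum computation reduces to it.

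\vspace{2mm}

\noindent{\bf Keywords:}\quad Stackelberg differential game, overlapping information, state-estimate feedback, Wiener chaos, computational complexity

\section{Introduction}

When the players of a leader-follower game receive different signals, each of them has to estimate the state, the others' estimates of the state, their estimates of these estimates, and so on. The usual goal of LQ theory is to show that a few such quantities suffice, so that the equilibrium is a linear feedback of a small filter with computable gains. This paper asks for which information structures that goal can be reached.

The Riccati approach to LQ Stackelberg games with controlled diffusion goes back to Yong \cite{Yong}. Chang and Xiao \cite{CX} treated Nash games whose players see different Brownian motions. Shi et al. \cite{SWX16,SWX20} treated one leader and one follower, first with nested and then with overlapping information. Our starting point is the work of Si and Shi \cite{SS}, where two followers observe $(W_1,W_3)$ and two leaders observe $(W_2,W_3)$. The two conditional expectations commute there, so the state has only three iterated estimates. A feedback representation follows, provided that a system of four Riccati equations is solvable and several matrices are invertible. Richer information structures are proposed in \cite{SS} as a topic for further research.

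For general correlated signals the conditional expectations do not commute, and one meets the infinite regress discussed by Townsend \cite{Tow}. Makarov and Rytchkov \cite{MR} showed, in an asset pricing model, that it can exclude an exact finite-state description. Babichenko \cite{Bab} described equilibria of Gaussian games with dispersed information by impulse-response functions. Guan et al. \cite{GSS} gave numerical evidence that beliefs of low order nearly suffice in two-player games. Our concern is the worst-case price of an approximation when the noise is multiplicative.

Known hardness theorems for decentralized control include those of Papadimitriou and Tsitsiklis \cite{PT} and Bernstein et al. \cite{BGIZ}, which deal with discrete, nonconvex problems. For linear problems, Harrow et al. \cite{HHL} and Babbush et al. \cite{BBKSW} proved completeness results for BQP, the class of promise problems solvable in quantum polynomial time. The closest such results are due to Serry and Liu \cite{SL} and Wang et al. \cite{WWLLJ}, who treated LQ regulator values and Riccati equations. In these four works the matrices are exponentially large and are specified by circuits. With explicitly listed matrices, a well-conditioned regulator problem is classically easy.

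In the present paper all matrices are listed explicitly, and the difficulty comes from the information structure. We allow arbitrary dimensions and arbitrary linear observations of the Brownian motion in the model of \cite{SS}. For games satisfying the conditioning Assumptions \ref{A1}--\ref{A3}, we prove the following.

(i) With two information sets, an approximate equilibrium in feedback form and the approximate costs are computable in polynomial time (Theorem \ref{thm2}). This follows from a bound that holds for every information structure (Theorem \ref{thm1}).

(ii) With two equally informed leaders and two differently informed followers, the equilibrium can carry out an arbitrary quantum computation (Theorem \ref{thm3}). As a result, linear feedbacks may need exponential dimension (Theorem \ref{thm4}). This bound uses no complexity conjecture.

(iii) Estimating the equilibrium cost is in BQP for any number of information sets, and it is BQP-complete for three (Theorem \ref{thm5}). A classical polynomial-time method for three sets, based on Riccati equations or on anything else, would therefore factor integers in randomized polynomial time.

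We borrow several tools. The action of conditional expectations on Wiener chaos is second quantization \cite{Jan}. The special role of two projections is familiar from Halmos \cite{Hal}. Our classical algorithm applies the excursion decomposition of lattice paths \cite{Fla} to algebraic branching programs \cite{Nis}, and the dimension bound is a rank argument in the spirit of \cite{Nis}. The quantum algorithm uses the matrix arithmetic of Gily\'en et al. \cite{GSLW}. The reduction uses a gate set of Y. Shi \cite{Shi} and a program counter as in Feynman \cite{Fey}. The main new step is to realize a whole circuit with three conditional expectations while keeping the game well conditioned on every chaos.

Section 2 describes the game. Section 3 solves the two levels in operator form and then presents the results for two and for three information sets. Section 4 concludes, and the longer proofs are collected in the Appendix.

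\section{Problem formulation}

Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion on $[0,T]$, where $T$ is a positive integer, and let $\{\mathcal F_t\}$ be its augmented filtration. We write $W_0(t)=t$. Let $\mathbb H$ be the Hilbert space of real progressively measurable processes with $\|f\|^2=\E\int_0^T f^2dt<\infty$. Norms of matrices are operator norms.

The players $1,\dots,N$ are divided into a set $F$ of followers and a set $L$ of leaders. Player $j$ observes $\Pi_jW$, where $\Pi_j$ is an orthogonal projection of $\R^d$. Observing any fixed linear image of $W$ amounts to this. The augmented filtration $\{\mathcal G^j_t\}$ of $\Pi_jW$ is the player's \emph{information set}. The admissible set $\mathcal U_j$ consists of the $\mathcal G^j_t$-progressive elements of $\mathbb H^{k_j}$. For $u=(u_1,\dots,u_N)$, the state $x(t)\in\R^n$ solves
\begin{equation}\label{state}
dx=\sum_{i=0}^d\big[A_i(t)x+B_i(t)u\big]dW_i,\qquad x(0)=x_0,
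\end{equation}
and player $j$ pays
\begin{equation}\label{cost}
J_j(u)=\frac12\E\left\{\int_0^T\big[\langle Q_j(t)x,x\rangle+\langle R_j(t)u_j,u_j\rangle\big]dt+\langle G_jx(T),x(T)\rangle\right\}.
\end{equation}
The matrices $Q_j,R_j,G_j$ are symmetric and nonnegative definite. All data, including the $\Pi_j$, are rational, and the coefficients are constant on each interval $[\ell-1,\ell)$. The \emph{size} $\nu$ of the game is the number of bits in a list of all matrix entries on all these intervals.

Given the leaders' control processes, the followers play a Nash equilibrium. The leaders anticipate this response and play a Nash equilibrium among themselves. The resulting profile $u^*$ is an \emph{open-loop Stackelberg-Nash equilibrium}, and we put $J_j^*=J_j(u^*)$. The model of \cite{SS} corresponds to $n=k_j=1$, $d=3$, $\Pi_1=\Pi_2=\mathrm{diag}(1,0,1)$ and $\Pi_3=\Pi_4=\mathrm{diag}(0,1,1)$.

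\begin{definition}\label{def}
A control of player $j$ is a \emph{linear state-estimate feedback of dimension $n_j$} if $u_j(t)=C(t)\xi(t)$, where $\xi(t)\in\R^{n_j}$ solves
\begin{equation}\label{filter}
d\xi=\Lambda_0(t)\xi\,dt+\sum_{i=1}^d\Lambda_i(t)\xi\,d(\Pi_jW)_i,
\end{equation}
and $\xi(0)$, $C(\cdot)$, $\Lambda_i(\cdot)$ are deterministic and bounded.
\end{definition}

The representations in \cite{SWX20,SS} have this form, with $\xi$ made of iterated estimates of an enlarged state.

\section{Main results}

On $\mathbb H$, and componentwise on its powers, define
$$
(E_jf)(t)=\E[f(t)\,|\,\mathcal G^j_t],\qquad (I_if)(t)=\int_0^tf\,dW_i,\qquad \chi_\ell f=1_{[\ell-1,\ell)}f .
$$
Each $E_j$ is an orthogonal projection, $\|I_0\|\le T$, and $\|I_i\|\le\sqrt T$ for $i\ge1$. Iterated It\^o integrals identify $L^2(\mathcal F_t)$ with
$$
\bigoplus_{k\ge0}L^2(\{0<t_1<\dots<t_k<t\})\otimes(\R^d)^{\otimes k},
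$$
whose $k$th summand is the $k$th chaos. Since $\Pi_jW$ and $(I-\Pi_j)W$ are independent,
\begin{equation}\label{chaos}
\E[\,\cdot\,|\,\mathcal G^j_t]\ \text{ acts on the $k$th chaos as }\ \Id\otimes\Pi_j^{\otimes k};
\end{equation}
see \cite[Chapters 4 and 7]{Jan}.

\subsection{Problem of the followers}

Let $\mathbf 1$ be the constant process, and put $v=(\mathbf 1,u)$ and $\mathbf e=(\mathbf 1,0)$. By the well-posedness of linear stochastic equations, $\mathcal A=\Id-\sum_{i=0}^dI_iA_i$ is invertible on $\mathbb H^n$. We have $x=\mathcal Xv$ and $A_ix+B_iu=\mathcal Y_iv$, where
\begin{equation}\label{XY}
\mathcal X=\mathcal A^{-1}\Big(x_0,\ \sum_{i=0}^dI_iB_i\Big),\qquad \mathcal Y_i=A_i\mathcal X+(0,B_i).
\end{equation}
It\^o's formula for $\langle G_jx,x\rangle$ gives $J_j(u)=\frac12\langle\mathcal H_jv,v\rangle$, with
\begin{equation}\label{H}
\begin{aligned}
\mathcal H_j={}&\mathcal X^*Q_j\mathcal X+\mathcal X^*G_j\mathcal Y_0+\mathcal Y_0^*G_j\mathcal X+\sum_{i=1}^d\mathcal Y_i^*G_j\mathcal Y_i\\
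&+\mathrm{diag}\big(T^{-1}\langle G_jx_0,x_0\rangle,0,\dots,R_j,\dots,0\big).
\end{aligned}
\end{equation}
Let $\mathcal P_j$ apply $E_j$ to the slot of player $j$ and annihilate the other slots. Put $\mathcal P_F=\sum_{j\in F}\mathcal P_j$, $\mathcal P_L=\sum_{j\in L}\mathcal P_j$, and
\begin{equation}\label{NF}
\mathcal D_F=\sum_{j\in F}\mathcal P_j\mathcal H_j,\qquad \mathcal N_F=\mathcal D_F\mathcal P_F+\Id-\mathcal P_F .
\end{equation}
Thus $\mathcal D_Fv$ collects the gradients of the followers' costs in their own controls. The costs are convex, so the followers are in equilibrium exactly when $\mathcal D_Fv=0$. Fix an integer $\kappa\ge1$.

\begin{assumption}\label{A1}
All entries of the data have modulus at most $\kappa$, and $\|\mathcal A^{-1}\|\le\kappa$.
\end{assumption}
\begin{assumption}\label{A2}
$\mathcal N_F$ is invertible, and $\|\mathcal N_F^{-1}\|\le\kappa$.
\end{assumption}

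The operator $\mathcal N_F$ commutes with $\mathcal P_F$. Hence the followers have a unique response to each $u_L\in\operatorname{Ran}\mathcal P_L$, and the resulting profile is
\begin{equation}\label{R}
v=\mathcal R(\mathbf e+u_L),\qquad \mathcal R=\Id-\mathcal N_F^{-1}\mathcal D_F .
\end{equation}

\subsection{Problem of the leaders}

After (\ref{R}) is substituted, the leaders' costs are still convex. Put
\begin{equation}\label{NL}
\mathcal D_L=\sum_{j\in L}\mathcal P_j\mathcal R^*\mathcal H_j\mathcal R,\qquad \mathcal N_L=\mathcal D_L\mathcal P_L+\Id-\mathcal P_L .
\end{equation}
The leaders are in equilibrium exactly when $\mathcal D_L(\mathbf e+u_L)=0$.

\begin{assumption}\label{A3}
$\mathcal N_L$ is invertible, and $\|\mathcal N_L^{-1}\|\le\kappa$.
\end{assumption}

A game satisfying Assumptions \ref{A1}--\ref{A3} is called \emph{$\kappa$-regular}. A family of games is \emph{well conditioned} if they are $\kappa$-regular with $\kappa$ polynomial in $\nu$. We have shown the following.

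\begin{prop}\label{prop}
A $\kappa$-regular game has a unique equilibrium. With $\mathcal S=\mathcal R(\Id-\mathcal N_L^{-1}\mathcal D_L)$ and $\mathcal C_j=\frac12\mathcal S^*\mathcal H_j\mathcal S$, it satisfies
\begin{equation}\label{S}
(\mathbf 1,u^*)=\mathcal S\mathbf e,\qquad J_j^*=\langle\mathcal C_j\mathbf e,\mathbf e\rangle .
\end{equation}
\end{prop}

\begin{Remark}
Assumptions \ref{A2} and \ref{A3} say that each level keeps a unique equilibrium when linear terms are added to its costs, and that this equilibrium is $\kappa$-Lipschitz in those terms. They hold automatically if $R_j\ge\kappa^{-1}I$ for all $j$, the followers share one pair $(Q_j,G_j)$, and the leaders share one such pair. Indeed, $\mathcal N_F$ and $\mathcal N_L$ are then self-adjoint and at least $\kappa^{-1}\Id$. The sharing conditions are vacuous for one leader and one follower.
\end{Remark}

\subsection{Games with two information sets}

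Let $\mathcal W_r$ be the set of products of at most $r$ factors taken from $\Pi_1,\dots,\Pi_N$, including the empty product $I$. For a $d\times d$ matrix $w$ write $\bar w=\mathrm{diag}(1,w)$, and define
$$
\gamma(r)=\dim\operatorname{span}\{\bar w^{\otimes r}:w\in\mathcal W_r\}.
$$
By (\ref{chaos}), this counts the linearly independent iterated conditional expectations of order at most $r$, restricted to the chaoses of order at most $r$. The proof of the next theorem is given in the Appendix.

\begin{thm}\label{thm1}
There are a polynomial $r=r(\nu,\kappa,\lceil1/\varepsilon\rceil)$ and a deterministic algorithm with the following property. Given $\kappa$, a $\kappa$-regular game and $\varepsilon\in(0,1)$, it returns numbers $\tilde J_j$ and linear state-estimate feedbacks $\tilde u_j\in\mathcal U_j$ such that
$$
|\tilde J_j-J_j^*|\le\varepsilon,\qquad\|\tilde u_j-u_j^*\|\le\varepsilon,\qquad j=1,\dots,N.
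$$
The number of bit operations and the dimensions of the feedbacks are bounded by a polynomial in $\nu$, $\kappa$, $1/\varepsilon$ and $\gamma(r)$.
\end{thm}

\begin{thm}\label{thm2}
The running time and the feedback dimensions in Theorem \ref{thm1} are polynomial in $\nu,\kappa,1/\varepsilon$ on each of the following classes of $\kappa$-regular games:

{\rm(a)} games with at most two distinct information sets;

{\rm(b)} games with nested information sets, or with a bounded number of distinct projections $\Pi_j$, all commuting;

{\rm(c)} games in which $d$ is bounded.
\end{thm}

\begin{proof}
In case (a), idempotence reduces every product to an alternating one, so $\gamma(r)\le|\mathcal W_r|\le2r+1$. In case (b), $|\mathcal W_r|\le N+1$ for nested sets, and $|\mathcal W_r|\le2^k$ for $k$ commuting projections. In case (c), each entry of $\bar w^{\otimes r}$ is zero or a monomial of degree at most $r$ in the entries of $w$. Hence $\gamma(r)\le(r+1)^{d^2}$.
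\end{proof}

\begin{Remark}
Case (a) places no restriction on the number of players, on the dimensions, or on the correlation between the two signals. It covers the $\kappa$-regular games of \cite{SS} with coefficients as in Section 2. We make no claim about the solvability of the Riccati system of \cite{SS}; our feedback is approximate and does not use that system.
\end{Remark}

\subsection{Games with three information sets}

A \emph{three-set game} is one with $F=\{1,2\}$, $L=\{3,4\}$ and $\Pi_3=\Pi_4$. The leaders share their information, as in \cite{SS}, but the followers need not.

We write $|a\rangle$, $a\in\{0,1\}^q$, for the standard basis of $(\R^2)^{\otimes q}$, and $|\mathbf 0\rangle=|0\cdots0\rangle$. The $q$ tensor factors are called qubits. A \emph{reflection circuit} is a product
\begin{equation}\label{circuit}
U=U_g\cdots U_1,\qquad U_c=I-2P_{c,1}\otimes\cdots\otimes P_{c,q},
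\end{equation}
where the $P_{c,\ell}$ are rational orthogonal projections of $\R^2$, possibly $0$ or $I$. The controlled-NOT gate has this form. Its control factor projects onto the line through $(0,1)$, and its target factor onto the line through $(1,-1)$.

The next theorem places the $2^q$ output amplitudes of such a circuit in the chaos expansion of one equilibrium control. Its proof is also in the Appendix.

\begin{thm}\label{thm3}
From a reflection circuit $U$ with $q\ge2$, one can construct in polynomial time a three-set game with $T=q+1$ and all $R_j>0$, which is $\kappa$-regular for some $\kappa$ polynomial in $q$ and $g$, and which has the following properties. There are independent standard Gaussian variables $\omega_{\ell,0},\omega_{\ell,1}$, $1\le\ell\le q$, the $\ell$th pair being linear in $\Pi_3(W(\ell)-W(\ell-1))$, such that:

{\rm(i)} on $[q,T]$, one component of $u_3^*$ equals a random variable $\psi'$ with $\|\psi'-\psi_U\|_{L^2}\le1/100$, where
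$$
\psi_U=\sum_{a\in\{0,1\}^q}\langle a|U|\mathbf 0\rangle\,\omega_{1,a_1}\cdots\omega_{q,a_q};
$$

{\rm(ii)} $J_1^*$ differs from $\frac14\big\|(U-I)|\mathbf 0\rangle\big\|^2$ by at most $1/50$.
\end{thm}

Part (i) shows that the dimension bound of Theorem \ref{thm2}(a) fails for three sets.

\begin{thm}\label{thm4}
For every $r\ge1$ there is a $\kappa$-regular three-set game, with $\nu$ and $\kappa$ polynomial in $r$, in which every linear state-estimate feedback $u_3$ with $\|u_3-u_3^*\|\le1/2$ has dimension at least $4^r/2$.
\end{thm}

\begin{proof}
Let $P_+$ project $\R^2$ onto the line through $(1,1)$. The gate $I-2P_+\otimes P_+$ sends $|00\rangle$ to a vector whose four coordinates are $\pm\frac12$. Take $q=4r$ and apply this gate to $r$ disjoint pairs among the first $2r$ qubits. Then apply a controlled-NOT from qubit $\ell$ to qubit $\ell+2r$, for each $\ell\le2r$. For this circuit,
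$$
\psi_U=2^{-r}\sum_{a\in\{0,1\}^{2r}}\pm\prod_{\ell\le2r}\omega_{\ell,a_\ell}\prod_{\ell\le2r}\omega_{\ell+2r,a_\ell}.
$$
View $L^2(\mathcal F_T)$ as the tensor product of $L^2(\mathcal F_{2r})$ and the $L^2$ space of the increments after time $2r$. Then $\psi_U$ has $4^r$ singular values equal to $2^{-r}$. By the Eckart-Young theorem, its squared distance from any tensor of rank at most $n_3$ is at least $1-n_34^{-r}$.

Let $\xi$ solve (\ref{filter}) in dimension $n_3$. For $t\ge2r$, the vector $\xi(t)$ is obtained from $\xi(2r)$ by a square-integrable fundamental matrix that depends only on the later increments. So each component of $u_3(t)$ has rank at most $n_3$. Integrating over $[q,q+1]$ and using Theorem \ref{thm3}(i), we get $1-n_34^{-r}\le(0.51)^2<1/2$.
\end{proof}

Theorem \ref{thm4} concerns linear filters. To cover all methods of solution, consider the following promise problem.

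\medskip
\noindent{\bf Equilibrium Cost.} Given $\kappa$ in unary and a $\kappa$-regular game for which either $J_1^*\ge2/3$ or $J_1^*\le1/3$, decide which is the case.

\begin{thm}\label{thm5}
{\rm(a)} For every $\kappa$-regular game and every $j$, a quantum algorithm estimates $J_j^*$ within $\varepsilon$, with probability at least $2/3$, in time polynomial in $\nu,\kappa,1/\varepsilon$.

{\rm(b)} Equilibrium Cost is BQP-complete under classical polynomial-time many-one reductions. It remains so for three-set games.
\end{thm}

The proof is at the end of the Appendix.

\begin{Remark}
By Theorem \ref{thm5} and Shor's algorithm \cite{Shor}, extending the running time bound of Theorem \ref{thm2}(a) to three information sets would give a classical randomized polynomial-time factoring algorithm. The hard games have noncommuting projections and unbounded $d$. Theorem \ref{thm2}(b),(c) shows that three-set games become tractable if either feature is removed.
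\end{Remark}

\section{Conclusion}

For well-conditioned LQ Stackelberg games with multiplicative noise, the boundary of tractability lies between two and three information sets. With two, the hierarchy of estimates may be infinite, but a filter of polynomial dimension approximates the equilibrium and can be found in polynomial time. With three, linear filters may need exponential dimension, and estimating the cost is exactly as hard as quantum computation.

We have not optimized the exponents in Theorem \ref{thm1}, and we do not know whether $1/\varepsilon$ can be replaced by $\log(1/\varepsilon)$ in Theorem \ref{thm2}(a). Our hard games use vector states, time-dependent coefficients and different costs for different players. Whether three information sets remain hard for a scalar state, or for a team, is left open.

\section*{Appendix}
\setcounter{section}{1}
\renewcommand{\thesection}{\Alph{section}}
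\setcounter{equation}{0}
\setcounter{lemma}{0}

In the proofs of Theorems \ref{thm1} and \ref{thm5}(a), ``polynomial'' means bounded by a universal polynomial in $\nu,\kappa,1/\varepsilon$, unless other arguments are named. Both proofs start from the same discretization.

\medskip
\noindent{\it Discretization.} Fix an integer $p\ge1$, and put $h=p^{-2}$, $M=T/h$ and $t_m=mh$. Let $V=\R\oplus\R^d$, with basis $e_0,\dots,e_d$. For $y=(y^0,y')\in V$ put
$$
\zeta_m(y)=y^0+p\langle y',W(t_m)-W(t_{m-1})\rangle .
$$
We identify $y_1\otimes\cdots\otimes y_m\in V^{\otimes m}$ with the random variable $\zeta_1(y_1)\cdots\zeta_m(y_m)$. This identification is isometric. Let
$$
\mathbb K=\bigoplus_{m=0}^{M-1}V^{\otimes m},\qquad (\iota f)(t)=p\,f_m\quad\text{for }t\in[t_m,t_{m+1}).
$$
Then $\iota:\mathbb K\to\mathbb H$ is an isometry. We call $V^{\otimes m}$ level $m$, and write $\vac$ for the element $1$ of level $0$. Define $s_af=f\otimes e_a$ below the top level and $s_a=0$ on it. Put
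$$
\Sigma=\sum_{l=0}^{M-1}s_0^l,\qquad\Gamma(w)=\bigoplus_m\bar w^{\otimes m}.
$$
Note that $\Gamma(ww')=\Gamma(w)\Gamma(w')$ and $\mathbf 1=\iota(p^{-1}\Sigma\vac)$.

The \emph{basic operators} are the constant rational matrices and $E_j,\chi_\ell,I_i,I_i^*$. Their discrete versions are as follows. Constant matrices are unchanged, $\tilde\chi_\ell$ is the projection onto the levels with $t_m\in[\ell-1,\ell)$, and
$$
\tilde E_j=\Gamma(\Pi_j),\qquad\tilde I_0=h\Sigma s_0,\qquad\tilde I_i=p^{-1}\Sigma s_i\ \ (i\ge1).
$$
The discrete version of $I_i^*$ is the adjoint of $\tilde I_i$.

\begin{lemma}\label{lem1}
Every basic operator $X$ satisfies $\|X\iota-\iota\tilde X\|\le3\sqrt{dT}/p$.
\end{lemma}

\begin{proof}
The difference vanishes for constant matrices and for $\chi_\ell$. By (\ref{chaos}) it vanishes for $E_j$. Let $\phi=\iota f$ have the value $\phi_m$ on $[t_m,t_{m+1})$. On that interval,
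$$
I_i\phi-\iota\tilde I_if=\phi_m\,(W_i(t)-W_i(t_m)),\qquad 0\le i\le d.
$$
Hence $\|I_i\iota-\iota\tilde I_i\|\le1/p$. Multiplying by $\iota^*$ and taking adjoints gives $\|\iota^*I_i^*\iota-\tilde I_i^*\|\le1/p$. It remains to bound the distance of $I_i^*\phi$ from $\iota\mathbb K$.

Grouping the monomials of $\phi_l$ by their last nonconstant factor, we write
$$
\phi_l=\E\phi_l+\sum_{m<l}\sum_{i=1}^d\phi_{lmi}\,(W_i(t_{m+1})-W_i(t_m)),\qquad\phi_{lmi}\in V^{\otimes m}.
$$
For $i\ge1$, the It\^o isometry gives $I_i^*\phi=h\sum_{l>m}\phi_{lmi}$ on $[t_m,t_{m+1})$. Thus $I_i^*\phi\in\iota\mathbb K$. On the same interval, $I_0^*\phi(t)=\E[\int_t^T\phi\,ds\,|\,\mathcal F_t]$ equals
$$
h\sum_{l>m}\E[\phi_l|\mathcal F_{t_m}]+(t_{m+1}-t)\phi_m+\sum_{i=1}^d(I_i^*\phi)(t)\,(W_i(t)-W_i(t_m)).
$$
The first term defines an element of $\iota\mathbb K$. The other two have norms at most $h\|\phi\|$ and $\sqrt{hdT}\|\phi\|$.
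\end{proof}

By (\ref{XY})--(\ref{S}), the operators $\mathcal S$ and $\mathcal C_j$ are built from basic operators of polynomial norm in a number of rounds that does not depend on the game. Each round forms sums of polynomially many terms, products of two factors, or inverses. Only $\mathcal A,\mathcal N_F,\mathcal N_L$ and their adjoints are inverted. Hence every intermediate operator has polynomial norm.

Build $\tilde{\mathcal S}$ and $\tilde{\mathcal C}_j$ by the same formulas from the discrete basic operators. In doing so, we allow each inverse to be replaced by any operator within $1/p$ of it. Put $\tilde{\mathbf e}=(p^{-1}\Sigma\vac,0)$.

\begin{lemma}\label{lem2}
For a suitable polynomial $p$, all discrete inverses exist and have norm at most $2\kappa$, all discrete intermediate operators have polynomial norm, and
\begin{equation}\label{approx}
\|(\mathbf 1,u^*)-\iota\tilde{\mathcal S}\tilde{\mathbf e}\|\le\varepsilon,\qquad|J_j^*-\langle\tilde{\mathcal C}_j\tilde{\mathbf e},\tilde{\mathbf e}\rangle|\le\varepsilon/2 .
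\end{equation}
\end{lemma}

\begin{proof}
Write $\mathrm{err}(X)=\|X\iota-\iota\tilde X\|$, so that $\|\tilde X\|\le\|X\|+\mathrm{err}(X)$. Errors are subadditive under sums, and
$$
\mathrm{err}(XY)\le\|X\|\,\mathrm{err}(Y)+\mathrm{err}(X)\|\tilde Y\|.
$$
Suppose $\|X^{-1}\|\le\kappa$ and $\mathrm{err}(X)\le1/(2\kappa)$. Then $\|\tilde Xf\|\ge\|f\|/(2\kappa)$, so $\tilde X$ is invertible, because $\mathbb K$ is finite dimensional. The identity
$$
X^{-1}\iota-\iota\tilde X^{-1}=X^{-1}(\iota\tilde X-X\iota)\tilde X^{-1}
$$
gives $\mathrm{err}(X^{-1})\le2\kappa^2\mathrm{err}(X)+1/p$. Start from Lemma \ref{lem1} and use induction over the rounds. Once $p$ exceeds a polynomial, every error is at most a polynomial in $\nu,\kappa$ divided by $p$. Now use (\ref{S}), $\iota\tilde{\mathbf e}=\mathbf e$ and $\|\mathbf e\|^2=T$.
\end{proof}

The dimension of $\mathbb K$ is exponential, so the discrete operators cannot be written out. The next proof avoids doing so.

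\begin{proof}[Proof of Theorem \ref{thm1}]
{\it Step 1. Removing the inverses.} Call $\Id,\Gamma(\Pi_j),\tilde\chi_\ell,s_a,s_a^*$ \emph{letters}. A \emph{program} is a product $K_D\cdots K_1$ of matrices whose entries are rational linear combinations of letters. It is stored as the list of its factors.

Adjoints and products of programs are programs. So is a sum: pad the summands with identity factors to a common length, arrange them block diagonally, and add a constant factor at each end. A sum or product of polynomially many programs of polynomial size therefore has polynomial size. In particular, the discrete basic operators are programs of polynomial size.

If $\|X\|,\|X^{-1}\|\le\lambda$, then
$$
\lambda^{-2}\sum_{l<k}(\Id-\lambda^{-2}X^*X)^lX^*=X^{-1}-(\Id-\lambda^{-2}X^*X)^kX^{-1}.
$$
The last term has norm at most $\lambda(1-\lambda^{-4})^k$, which is below $1/p$ for a polynomial $k$. We use the left side as the approximate inverse in Lemma \ref{lem2}. The number of rounds is bounded, so $\tilde{\mathcal S}$ and $\tilde{\mathcal C}_j$ become programs computable in polynomial time. We absorb the factors $p^{-1}\Sigma$ of $\tilde{\mathbf e}$ into the programs. It then suffices, for a program of polynomial size,
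\begin{itemize}
\item to evaluate $\langle K_D\cdots K_1\vac,\vac\rangle$ when the program is scalar;
\item to realize $E_j\iota K_D\cdots K_1\vac$ by a filter when the program is a column.
\end{itemize}
Indeed, $E_ju_j^*=u_j^*$, so applying $E_j$ to the $j$th slot in (\ref{approx}) does not increase the error.

{\it Step 2. A basis of iterated estimates.} Choose a polynomial $r$ that is at least $M$ and at least the lengths $D$ of these programs. We construct sets $\{I\}=\mathcal B_0\subset\dots\subset\mathcal B_D$ with $\mathcal B_k\subset\mathcal W_k$, such that $\Gamma(\mathcal B_k)$ is a basis of $\operatorname{span}\Gamma(\mathcal W_k)$. By multiplicativity, the new elements of $\mathcal B_{k+1}$ can be chosen greedily among the matrices $\Pi_jw$, $w\in\mathcal B_k$. Independence is tested, and expansions are computed, from the explicit inner products
$$
\operatorname{tr}\big[\Gamma(w)^*\Gamma(w')\big]=\sum_{m<M}(1+\operatorname{tr}w^\top w')^m .
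$$
For $m\le r$, $\bar w^{\otimes m}$ is a fixed submatrix of $\bar w^{\otimes r}$. Hence $|\mathcal B_D|\le\gamma(r)$. We also tabulate the expansions of $\Gamma(\Pi_jw)$ for $w\in\mathcal B_{D-1}$, and of $\Gamma(ww')$ for $w\in\mathcal B_k$, $w'\in\mathcal B_{k'}$, $k+k'\le D$. All this takes time polynomial in $\nu,\kappa,1/\varepsilon,\gamma(r)$.

{\it Step 3. The costs.} On level $m$ we can write
$$
K_c=K^\circ_{c,m}+\sum_{a=0}^d\big(K^+_{c,a}s_a+K^-_{c,a}s_a^*\big).
$$
Here the $K^\pm_{c,a}$ are rational matrices, and $K^\circ_{c,m}$ is a combination of $\Id$ and the $\Gamma(\Pi_j)$ with rational matrix coefficients. A product of factors is thus a sum over paths whose level changes by $0$ or $\pm1$ at each step.

For $0\le b\le c\le D$, let $\Psi_m(c,b)$ be the part of $K_c\cdots K_{b+1}$ contributed by the paths that start and end at level $m$ and never go below it. Then $\Psi_m(b,b)=\Id$. For $c>b$, the last step is either horizontal or the end of an excursion that began at some step $l$. Therefore
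\begin{equation}\label{rec}
\begin{aligned}
\Psi_m(c,b)={}&K^\circ_{c,m}\Psi_m(c-1,b)\\
&+\sum_{b<l<c}\sum_{a,a'}K^-_{c,a}\big[s_a^*\Psi_{m+1}(c-1,l)s_{a'}\big]K^+_{l,a'}\Psi_m(l-1,b),
\end{aligned}
\end{equation}
where the second line is absent for $m=M-1$. On each level $m<M-1$,
\begin{equation}\label{key}
s_a^*\Gamma(w)s_{a'}=\bar w_{aa'}\,\Gamma(w).
\end{equation}
By induction on $c-b$, formulas (\ref{rec}), (\ref{key}) and the table of Step 2 produce rational matrices $\Psi_m^w(c,b)$ with
$$
\Psi_m(c,b)=\sum_{w\in\mathcal B_{c-b}}\Psi^w_m(c,b)\,\Gamma(w)\quad\text{on level }m.
$$
The number of arithmetic operations is polynomial in $\nu,\kappa,1/\varepsilon,\gamma(r)$.

The bit lengths obey a bound of the same kind. Let $\Delta$ be a common denominator of the coefficients of the program, the table, and the entries of the matrices in $\mathcal B_D$. A term in the first line of (\ref{rec}) introduces at most two of these numbers and uses one step. A term in the second line introduces at most four and uses two steps. Hence $\Delta^{2(c-b)}\Psi_m^w(c,b)$ is integral. The same induction bounds the entries of $\Psi^w_m(c,b)$ by $C^{c-b}$, where $\log C$, like $\log\Delta$, is polynomial in $\nu,\kappa,1/\varepsilon,\gamma(r)$. Finally,
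$$
\langle K_D\cdots K_1\vac,\vac\rangle=\sum_{w\in\mathcal B_D}\Psi_0^w(D,0).
$$

{\it Step 4. The feedback.} Let $X_m(c)$ be the level $m$ component of $K_c\cdots K_1\vac$. The vector $X_0(c)=\Psi_0(c,0)\vac$ is deterministic and known from Step 3. Splitting each path at its last passage from level $m$ to level $m+1$ gives
$$
X_{m+1}(c)=\sum_{l=1}^c\sum_{a=0}^d\Psi_{m+1}(c,l)K^+_{l,a}s_aX_m(l-1).
$$
Fix $j$. Let $\xi_m$ be the random vector that lists $\Gamma(\Pi_jw)X_m(c)$ for all $0\le c\le D$ and $w\in\mathcal B_{D-c}$. Applying $\Gamma(\Pi_jw)$ to the last identity, we obtain
$$
\Gamma(\Pi_jw)X_{m+1}(c)=\sum_{l,a}\sum_{w'\in\mathcal B_{c-l}}\zeta_{m+1}\big(\overline{\Pi_jww'}\,e_a\big)\,\Psi^{w'}_{m+1}(c,l)K^+_{l,a}\,\Gamma(\Pi_jww')X_m(l-1).
$$
Since $ww'\in\mathcal W_{D-l}$, the table expresses $\Gamma(\Pi_jww')X_m(l-1)$ linearly through $\xi_m$. The factor $\zeta_{m+1}(\cdot)$ equals $1$ if $a=0$. Otherwise it is a linear function of $\Pi_j(W(t_{m+1})-W(t_m))$. We have thus computed matrices $\Lambda_{mi}$ with
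$$
\xi_{m+1}=\Big(\Lambda_{m0}+\sum_{i=1}^d\Lambda_{mi}\big[(\Pi_jW)_i(t_{m+1})-(\Pi_jW)_i(t_m)\big]\Big)\xi_m .
$$
To reach the form (\ref{filter}), take $M$ blocks, with $\xi^{(0)}\equiv\xi_0$, $\xi^{(m+1)}(0)=0$ and
$$
d\xi^{(m+1)}=1_{[t_m,t_{m+1})}\Big(h^{-1}\Lambda_{m0}\xi^{(m)}dt+\sum_{i=1}^d\Lambda_{mi}\xi^{(m)}d(\Pi_jW)_i\Big).
$$
Then $\xi^{(m)}(t)=\xi_m$ for $t\ge t_m$. On $[t_m,t_{m+1})$, the process $E_j\iota K_D\cdots K_1\vac$ equals $p\,\Gamma(\Pi_j)X_m(D)$, which is $p$ times a subvector of $\xi^{(m)}(t)$. The dimension of the filter is at most $M(D+1)\gamma(r)$ times the largest matrix dimension in the program.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
Adding an identity gate if necessary, we assume that $g$ is odd. Put
$$
\rho=\frac1{1+q^{-2}},\qquad\theta=\frac1{2q^2},\qquad\eta=\frac1{300qg},\qquad\mu=\frac1{\theta\eta}=600q^3g .
$$

{\it Step 1. The circuit in terms of two matrices close to the identity.} Let $H=\R^q\otimes\R^2\otimes\R^g$. The three factors hold the label of a qubit, its value and a counter. Let $S$ increase the counter cyclically, and define the projection
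$$
P=\sum_{\ell,c}|\ell\rangle\langle\ell|\otimes P_{c,\ell}\otimes|c\rangle\langle c| .
$$
Define isometries $\sigma_c:(\R^2)^{\otimes q}\to H^{\otimes q}$ by $\sigma_c|a\rangle=\bigotimes_{\ell=1}^q|\ell,a_\ell,c\rangle$, with $\sigma_{g+1}=\sigma_1$. Then $S^{\otimes q}(I-2P^{\otimes q})\sigma_c=\sigma_{c+1}U_c$, and so
\begin{equation}\label{exact}
\big[S^{\otimes q}(I-2P^{\otimes q})\big]^g\sigma_1=\sigma_1U .
\end{equation}
Put $Y=(I+\theta(I-P))^{-1}$. Then $0\le Y\le I$ and $\|Y^\mu-P\|\le(1+\theta)^{-\mu}\le\eta$.

The eigenvalues of $S$ are $e^{2\pi\mathrm ik/g}$ with $|k|<g/2$. Dividing these arguments by $\mu$ gives an explicit real orthogonal $\mu$th root of $S$, within $\pi/\mu$ of $I$. Multiply this root by $1-\eta/(2\mu)$, and round it to a rational matrix with norm error at most $\eta/(2\mu)$. The result $Z$ satisfies
$$
\|Z\|\le1,\qquad\|Z-I\|\le4/\mu\le\theta,\qquad\|Z^\mu-S\|\le\eta .
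$$
The operator $(Z^\mu)^{\otimes q}(I-2(Y^\mu)^{\otimes q})$ is a contraction. By telescoping, it is within $3q\eta$ of the bracket in (\ref{exact}). Hence
\begin{equation}\label{near}
\Big\|\big[(Z^\mu)^{\otimes q}\big(I-2(Y^\mu)^{\otimes q}\big)\big]^g\sigma_1-\sigma_1U\Big\|\le3qg\eta=\frac1{100}.
\end{equation}

{\it Step 2. The three information sets.} Put $O=q(ZY^{-1}-I)$. Since $\|ZY^{-1}-I\|\le2\theta$, we have $\|O\|\le1/q$. As $Y^{-1}\ge I$, the rational matrix $\rho^{-1}Y^{-1}-I-O^\top O$ is nonnegative definite. It equals $O'^\top O'$ for a rational rectangular matrix $O':H\to H'$ computable in polynomial time. Indeed, symmetric Gaussian elimination writes it as a sum of terms $(a/b)yy^\top$, with positive integers $a,b$ and rational vectors $y$. The binary expansion of $ab$ then writes $a/b=ab/b^2$ as a sum of polynomially many rational squares, because every power of two is a square or a sum of two equal squares.

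Let $\R^d=H\oplus H\oplus H'\oplus\R$, and write $W_*$ for the last coordinate of $W$. Define maps from $H$ to $\R^d$ by
$$
V_1y=(y,y/q,0,0),\qquad V_2y=(y,Oy,O'y,0),\qquad V_3y=(y,0,0,0).
$$
They satisfy
$$
V_1^\top V_1=\rho^{-1}I,\qquad V_2^\top V_2=\rho^{-1}Y^{-1},\qquad V_1^\top V_2=ZY^{-1},\qquad V_3^\top V_j=I\ \ (j=1,2,3).
$$
The orthogonal projections onto their ranges are therefore the rational matrices
$$
\Pi_1=\rho V_1V_1^\top,\qquad\Pi_2=\rho V_2YV_2^\top,\qquad\Pi_3=\Pi_4=V_3V_3^\top .
$$
We identify $H$ with $V_3H$. On this subspace,
\begin{equation}\label{three}
\Pi_3\Pi_1=\rho I,\qquad\Pi_3\Pi_2=\rho Y,\qquad\Pi_3\Pi_1\Pi_2=\rho^2Z .
\end{equation}

{\it Step 3. Removing the factors $\rho$.} Let $\mathcal V$ be the space of square-integrable scalar $\mathcal G^3_t$-progressive processes on $[q,q+1]$. Its chaos kernels take values in the spaces $H^{\otimes k}$, so (\ref{chaos}) and (\ref{three}) apply to it. We want to remove the factors $\rho^q$ on the $q$th chaos. Multiplication by $\rho^{-q}$ would amplify the lower chaoses and, after many repetitions, ruin the conditioning. We use instead
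$$
\Phi=2\rho^{-q}\Id-\rho^{-2q}E_3E_1,\qquad\mathbf Y=\Phi E_3E_2,\qquad\mathbf Z=\Phi^2E_3E_1E_2\qquad\text{on }\mathcal V.
$$
We have $\rho^q\ge1-1/q\ge1/2$, so $\rho^{k-q}\in(0,2]$ for all $k\ge0$. On the $k$th chaos, $\Phi$ is the scalar $\rho^{-q}(2-\rho^{k-q})\in[0,4]$. On that chaos, $\mathbf Y$ and $\mathbf Z$ act as $\lambda_kY^{\otimes k}$ and $\lambda_k^2Z^{\otimes k}$, where
$$
\lambda_k=1-(1-\rho^{k-q})^2\in[0,1],\qquad\lambda_q=1 .
$$
Thus $0\le\mathbf Y\le\Id$ and $\|\mathbf Z\|\le1$ on all of $\mathcal V$. In particular, $\mathbf Z^\mu(\Id-2\mathbf Y^\mu)$ is a contraction.

Let $\omega_{\ell,a}$ be the increment over $[\ell-1,\ell]$ of the coordinate of $W$ along $|\ell,a,1\rangle\in H$. Put
$$
\psi=\omega_{1,0}\cdots\omega_{q,0},\qquad\psi'=\big[\mathbf Z^\mu(\Id-2\mathbf Y^\mu)\big]^g\psi .
$$
The variables $\psi$ and $\psi_U$ lie in the $q$th chaos. Their kernels are the indicator of $\prod_\ell[\ell-1,\ell)$, tensored with $\sigma_1|\mathbf 0\rangle$ and $\sigma_1U|\mathbf 0\rangle$ respectively. Hence $\psi'$ is constant in time on $[q,q+1]$, and (\ref{near}) gives
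\begin{equation}\label{psi}
\|\psi'-\psi_U\|\le1/100,\qquad\|\psi'\|\le1 .
\end{equation}

{\it Step 4. Splitting the computation into stages.} A \emph{stage} is an operator on $\mathcal V^2$ of the form
\begin{equation}\label{stage}
\mathbf M_b=C_b^0+C_b^1E_3E_1+C_b^2E_3E_2+C_b^3E_3E_1E_2,
\end{equation}
where the $C_b^i$ are rational $2\times2$ matrices with entries of modulus at most $4$. A \emph{cycle} consists of the following stages, in order of application:
\begin{itemize}
\item $\mu$ times the pair $\mathrm{diag}(\Id,E_3E_2)$, $\mathrm{diag}(\Id,\Phi)$;
\item the stage $(f,f')\mapsto(f-2f',f-2f')$;
\item $\mu$ times the triple $E_3E_1E_2$, $\Phi$, $\Phi$, acting on both components.
\end{itemize}
A cycle sends $(f,f')$ to the vector whose two components both equal $\mathbf Z^\mu(f-2\mathbf Y^\mu f')$. Let $\mathbf M_1,\dots,\mathbf M_{\bar b}$ be the stages of $g$ successive cycles. The number $\bar b=g(5\mu+1)$ is odd, and
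$$
\mathbf M_{\bar b}\cdots\mathbf M_1(\psi,\psi)=(\psi',\psi').
$$

We claim that
\begin{equation}\label{stable}
\|\mathbf M_b\cdots\mathbf M_{b'}\|\le c_*:=2^{30}\qquad\text{for all }b'\le b .
\end{equation}
Each stage has norm at most $4$, and complete pairs and triples are contractions. A run of stages inside one cycle has at most five stages outside its complete pairs and triples, so its norm is at most $2^{10}$. A general run consists of at most two partial cycles and some complete cycles. The first complete cycle maps into the diagonal $\{(f,f)\}$, and the later ones are contractions of the diagonal. This proves (\ref{stable}).

{\it Step 5. The game.} The state has uncontrolled components $y_0,\dots,y_q$. Let $y_0\equiv1$, and for $\ell\ge1$ let
$$
dy_\ell=1_{[\ell-1,\ell)}\,y_{\ell-1}\,dW^{(\ell)},\qquad y_\ell(0)=0,
$$
where $W^{(\ell)}$ is the coordinate of $W$ along $|\ell,0,1\rangle$. Then $y_q=\psi$ on $[q,T]$. Write $\varphi_0=(y_q,y_q)$.

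For each $b=1,\dots,\bar b$ there are four control components with values in $\R^2$. Each has an owner and a target:
\begin{center}
\begin{tabular}{c|c|c}
component&owner&target\\ \hline
$\alpha_b$&follower 1&$\varphi_{b-1}$\\
$\beta_b$&follower 2&$\varphi_{b-1}$\\
$\beta'_b$&follower 1&$\beta_b$\\
$\varphi_b$&leader 3 ($b$ odd), leader 4 ($b$ even)&$C_b^0\varphi_{b-1}+C_b^1\alpha_b+C_b^2\beta_b+C_b^3\beta'_b$
\end{tabular}
\end{center}
Let $u_j$ list the components owned by player $j$, and let $\tau_j$ list their targets. Observe that $\tau_j$ does not involve $u_j$. Let $\varphi^1_{\bar b}$ be the first coordinate of $\varphi_{\bar b}$. Add state components that start from $0$ and satisfy
$$
dz_j=1_{[q,T]}(u_j-2\tau_j)\,dW_*\quad(1\le j\le4),\qquad dz_0=1_{[q,T]}(\varphi^1_{\bar b}-y_q)\,dW_* .
$$
With $\delta=1/(400c_*^2\bar b)$, define
$$
J_j=\frac\delta4\,\E\Big[\int_0^T|u_j|^2dt+|z_j(T)|^2\Big]+\frac14\,1_{\{j=1\}}\,\E z_0(T)^2 .
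$$
This is a three-set game of the form (\ref{state})--(\ref{cost}), with $R_j=\delta I/2$. Its data are computable in polynomial time, and their entries are bounded by an absolute constant. By the It\^o isometry, with norms taken over $[q,T]$,
\begin{equation}\label{Jj}
J_j=\frac\delta4\,\E\int_0^q|u_j|^2dt+\frac\delta2\big(\|u_j-\tau_j\|^2+\|\tau_j\|^2\big)+\frac14\,1_{\{j=1\}}\|\varphi^1_{\bar b}-\psi\|^2 .
\end{equation}

{\it Step 6. Regularity.} On $[0,q)$, the gradient of each player is $\delta u_j/2$, so all equilibrium controls vanish there. On $[q,T]$, the followers' gradients are
$$
\delta(\alpha_b-E_1\varphi_{b-1}),\qquad\delta(\beta_b-E_2\varphi_{b-1}),\qquad\delta(\beta'_b-E_1\beta_b).
$$
This system is triangular, and $\|\mathcal N_F^{-1}\|\le2/\delta$. The response is
$$
\alpha_b=E_1\varphi_{b-1},\qquad\beta_b=E_2\varphi_{b-1},\qquad\beta'_b=E_1E_2\varphi_{b-1}.
$$
After this substitution, the target of $\varphi_b$ depends only on $\varphi_{b-1}$, which is either uncontrolled or owned by the other leader. Thus no leader can move her own targets, even through the followers. By (\ref{stage}), the leaders' gradients on $[q,T]$ are
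$$
\delta(\varphi_b-\mathbf M_b\varphi_{b-1}),\qquad b=1,\dots,\bar b .
$$
The inverse of this bidiagonal system has blocks $\delta^{-1}\mathbf M_b\cdots\mathbf M_{b'+1}$ for $b'\le b$. By (\ref{stable}), $\|\mathcal N_L^{-1}\|\le c_*\bar b/\delta$.

It remains to bound $\mathcal A^{-1}$. The operator $\Id-\mathcal A$ moves components along the chain $y_0\to\dots\to y_q\to z$, so its $(q+2)$nd power vanishes. Each link $y_{\ell-1}\to y_\ell$ reads its input only on $[\ell-1,\ell)$. On any unit time interval, its output has norm at most that of this part of the input. The last link has the same property up to an absolute constant. Hence every power of $\Id-\mathcal A$ has norm $O(\sqrt T)$, and $\|\mathcal A^{-1}\|=O(T^{3/2})$. The game is therefore $\kappa$-regular with $\kappa=O(\bar b^{\,2})$.

{\it Step 7. The equilibrium.} At equilibrium $\varphi_b=\mathbf M_b\varphi_{b-1}$ for all $b$, so $\varphi^1_{\bar b}=\psi'$. This component belongs to leader 3, and (\ref{psi}) proves (i).

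Follower 1 has $2\bar b$ targets, each of norm at most $\sqrt2c_*$ by (\ref{stable}). Also $\|u_1^*-\tau_1\|\le\|\tau_1\|$, since $u_1^*=E_1\tau_1$. The terms of $J_1^*$ containing $\delta$ in (\ref{Jj}) thus total at most $4c_*^2\bar b\delta=1/100$. By (\ref{psi}), the remaining term $\frac14\|\psi'-\psi\|^2$ is within $1/100$ of
$$
\tfrac14\|\psi_U-\psi\|^2=\tfrac14\big\|(U-I)|\mathbf 0\rangle\big\|^2 .
$$
This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
(a) A quantum circuit \emph{$\lambda$-encodes} a matrix $X$ if its block with all ancillas in state zero is $X/\lambda$. Matrices are padded with zeros where needed. We use the following results of \cite[Sections 3.7 and 4.2--4.4]{GSLW}. Suppose that $\lambda_l$-encodings of matrices $X_l$ are given.
\begin{itemize}
\item With polynomial overhead, one obtains a $\lambda_1\lambda_2$-encoding of $X_1X_2$ and a $(\sum_l\lambda_l)$-encoding of $\sum_lX_l$.
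\item If the nonzero singular values of $X_1$ are at least $1/\lambda$, one obtains an $O(\lambda)$-encoding of a matrix within $\eta$ of its pseudoinverse. The overhead is polynomial in $\lambda\lambda_1$ and $1/\eta$.
\end{itemize}
An explicitly listed contraction can be $1$-encoded, through a unitary dilation, by a circuit of size polynomial in its dimension.

Take $p$ from Lemma \ref{lem2} and complexify all spaces. Embed $\mathbb K$ in $\mathbb C^M\otimes(\mathbb C^{1+d})^{\otimes(M-1)}$ by sending an element $f$ of level $m$ to $|m\rangle\otimes f\otimes e_0\otimes\cdots\otimes e_0$. This uses polynomially many qubits.

The projection onto $\mathbb K$ and the operators $\tilde\chi_\ell,s_a,s_a^*$ are partial permutations of the standard basis. They and their inverses are computable in polynomial time, so reversible circuits with a flag ancilla $1$-encode them. Since $\bar\Pi_je_0=e_0$, the operator $\Gamma(\Pi_j)$ is the projection onto $\mathbb K$ followed by $\bar\Pi_j$ on each of the $M-1$ registers. It is therefore $1$-encoded as well. The operator $\Sigma$ is a sum of $M$ products of $1$-encoded operators. Thus every discrete basic operator has an encoding of polynomial size and polynomial normalization.

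Now follow the rounds that define $\tilde{\mathcal C}_j$. For each inverse, use the approximate pseudoinverse with $\lambda=2\kappa$ and $\eta=1/p$, compressed to the relevant power of $\mathbb K$. Lemma \ref{lem2} permits this choice. The number of rounds is bounded, so sizes and normalizations stay polynomial. After the factors $p^{-1}\Sigma$ are absorbed, $\langle\tilde{\mathcal C}_j\tilde{\mathbf e},\tilde{\mathbf e}\rangle$ is a known, polynomially bounded multiple of a diagonal entry of a circuit of polynomial size. Compile this circuit into a fixed universal gate set with sufficiently small inverse polynomial error \cite{Kit}. Polynomially many Hadamard tests then estimate the real part of $\langle\tilde{\mathcal C}_j\tilde{\mathbf e},\tilde{\mathbf e}\rangle$ within $\varepsilon/2$, with probability at least $2/3$. Together with (\ref{approx}), this proves (a).

(b) Membership follows from (a) with $\varepsilon=1/10$. For hardness we use \cite[Theorems 1.2 and 3.1]{Shi}: the controlled-NOT gate, together with any real one-qubit gate whose square does not preserve the computational basis, is universal. By the Solovay-Kitaev theorem \cite{Kit}, the overhead is polynomial. We choose the one-qubit gate
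$$
\frac15\begin{pmatrix}3&-4\\4&3\end{pmatrix}=\frac15\begin{pmatrix}3&4\\4&-3\end{pmatrix}\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
$$
It is a product of two rational reflections, and so is its inverse. The NOT gate, which writes the input, is a rational reflection too.

Thus an instance of any problem in BQP yields, in classical polynomial time, a reflection circuit $U'$ on $q\ge2$ qubits with the following property. If $P_{\rm out}$ projects onto the value $1$ of the output qubit, then $\|P_{\rm out}U'|\mathbf 0\rangle\|^2$ is at least $0.9$ for a yes instance and at most $0.1$ for a no instance. The product $U=U'^\top(I-2P_{\rm out})U'$ is again a reflection circuit, and
$$
\tfrac14\big\|(U-I)|\mathbf 0\rangle\big\|^2=\big\|P_{\rm out}U'|\mathbf 0\rangle\big\|^2 .
$$
Theorem \ref{thm3} gives a $\kappa$-regular three-set game with polynomial $\kappa$. In it, $J_1^*\ge0.88$ for a yes instance and $J_1^*\le0.12$ for a no instance.
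\end{proof}

\end{document}
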